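\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\renewcommand\geq{\geqslant}
\renewcommand\leq{\leqslant}
\newcommand\TP{\mathbf{TP}}
\newcommand\cost{\mathit{cost}}
\newcommand\Play{\mathsf{Play}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Nash Equilibria in Turn-Based Min-Cost Reachability Games\\
without Negative Cycles: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Min-cost reachability games model agents who move a token in a
  finite weighted graph, each of them wishing to reach a target as
  cheaply as possible. Brihaye, Dhar, Geeraerts, Haddad and Monmege
  showed that a turn-based game of this kind has a pure Nash
  equilibrium from every vertex, provided that the total-payoffs of
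  its finite plays are bounded from below. Their proof is a reduction
  to an earlier theorem on non-negative weights, which in turn rests
  on the theory of zero-sum games. We prove their result from the
  definitions, by one short induction: turn the initial vertex into a
  sink, take equilibria of the smaller game, and let the players
  forget the past whenever the token comes back to that vertex. The
  proof needs no change of weights, no zero-sum game and no punishment
  phase.
\end{abstract}

\section{Introduction}

Games on graphs are a standard model for the synthesis of
controllers. When a system is made of several agents with their own
interests, one looks for a \emph{Nash equilibrium}, i.e.\ a choice of
strategies that no agent can improve upon alone. The first question
about a class of games is then whether equilibria exist. For
\emph{min-cost reachability games}, whose weights may be positive or
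negative, this question was studied by Brihaye, Dhar, Geeraerts,
Haddad and Monmege~\cite{BDGHM16} in connection with energy
distribution in a smart grid. Their main theorem states that a finite
turn-based game has a pure Nash equilibrium from every vertex as soon
as, for each player, the total-payoffs of finite plays are bounded
from below.
\medskip

The proofs of this theorem that we know have three layers. First, the
negative weights are removed. In~\cite{BDGHM16} this is done by adding
to the vertices one counter per player; one can also use Gallai's
potential transformation~\cite{Gal58}, as recalled for shortest-path
games in~\cite{BEGV24}. Second, for each player, one shows that the
zero-sum game opposing him to all the others is determined, with
optimal strategies on both sides. Third, these strategies are
assembled into an equilibrium in which the first player to deviate is
punished. The last two layers form the argument of Brihaye, De~Pril
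and Schewe~\cite{BPS13,Pri13}. It simplified an earlier one
in~\cite{BBP14}, where an equilibrium of a deep truncation of the game
is extended to the whole game, again with the help of zero-sum games.
For non-negative integer weights, existence is also known on infinite
graphs~\cite{Mai24}.
\medskip

In this article, we replace the three layers by a single induction on
the number of edges that are not loops. It relies on one observation:
if the players start afresh at each visit to the initial vertex, then
a deviating player gains nothing by returning there, since he pays for
a cycle and faces the same situation as before. The initial vertex may
therefore be treated as a sink once the first move is made. The proof
invokes no earlier result, and it treats negative, zero and positive
weights alike.

The ingredients have a history. Choosing the first move in view of
equilibria of the continuations is the step of Kuhn's backward
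induction~\cite{Kuh53}. Forgetting cycles goes back to Ehrenfeucht and
Mycielski~\cite{EM79}, and is developed for two-player win/lose games
by Aminof and Rubin~\cite{AR14}; once unfolded, our induction amounts
to a multi-player version of their first-cycle games in which a
repetition costs $+\infty$ to everybody. Making vertices absorbing in
order to run an induction also appears in proofs of memoryless
determinacy of parity games, by Haddad and by Le~Roux
(see~\cite{LR18}). Our contribution is to show that these ideas give
the theorem of~\cite{BDGHM16} directly; we have not found this
argument in the literature.

\section{Theoretical background}

We work with the turn-based games of~\cite{BDGHM16}, in which, as
agreed there, the owner of a vertex picks its successor. A
\emph{turn-based min-cost reachability (MCR) game} $G$ with players
$1,\ldots,N$ consists of a finite set $V=V_1\uplus\cdots\uplus V_N$ of
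vertices, a set $F\subseteq V$ of \emph{targets}, a set
$E\subseteq V\times V$ of edges, and a weight function
$\omega_i\colon E\to\mathbb Z$ for each player~$i$. The vertices of
$V_i$ \emph{belong} to player~$i$, and each vertex $v$ has a non-empty
set $E(v)$ of successors. A \emph{play} is an infinite path, and a
\emph{finite play} is a finite path with at least one vertex. The
\emph{total-payoff} $\TP_i(\pi)$ of a finite play $\pi$ is the sum of
$\omega_i$ over its edges. A finite play is a \emph{cycle} if its
first and last vertices coincide (a single vertex is allowed), and it
is \emph{complete} if it ends in a target and meets no target
earlier. For a play~$\pi$, we let $\cost_i(\pi)$ be the total-payoff
for player~$i$ of its complete prefix, or $+\infty$ if $\pi$ visits no
target.

A (pure) \emph{strategy} of player~$i$ selects, for each finite play
ending in $V_i$, a successor of its last vertex. We view a
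\emph{profile}, made of one strategy per player, as a single map
$\sigma$ on all finite plays, and we write $\Play(v,\sigma)$ for the
play that it produces from~$v$. The profile is a \emph{Nash
equilibrium} from $v$ if no player $i$ can lower
$\cost_i(\Play(v,\sigma))$ by changing only his own strategy.

A finite play $v_0\cdots v_k$ \emph{conforms to $\sigma_{-i}$} if
$v_{\ell+1}=\sigma(v_0\cdots v_\ell)$ whenever $\ell<k$ and
$v_\ell\notin V_i$. These are exactly the finite plays that player~$i$
can bring about while the others follow~$\sigma$. A deviation that
misses the targets is never profitable, so $\sigma$ is a Nash
equilibrium from $v$ if and only if, for every player~$i$,
\begin{equation}\label{eq:nash}
  \TP_i(\pi)\geq\cost_i(\Play(v,\sigma))
  \quad\text{for all complete $\pi$ from $v$ conforming to $\sigma_{-i}$.}
\end{equation}

\subsection{Cycles and equilibria}

Some hypothesis on cycles is needed. As noted in~\cite{BDGHM16}, a
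single player who may repeat a loop of weight $-1$ before moving to
the target has no best strategy. Non-negative cycles are harmless, and
the following example shows how we will deal with them.

\begin{figure}[t]
  \centering
  \begin{tikzpicture}
    \node[draw,rectangle] (A) at (-2,1.6) {$A$};
    \node[draw,circle] (B) at (2,1.6) {$B$};
    \node[draw,double,rectangle] (C) at (0,0) {$C$};
    \draw[->] (A) to[bend left=10] node[above] {$(-1,1)$} (B);
    \draw[->] (B) to[bend left=10] node[below] {$(1,-1)$} (A);
    \draw[->] (A) to[bend right] node[left] {$(0,0)$} (C);
    \draw[->] (B) to[bend left] node[right] {$(0,1)$} (C);
    \draw[->] (C) edge[loop below] node[below] {$(0,0)$} (C);
  \end{tikzpicture}
  \caption{Player~1 owns $A$ and the target $C$, and player~2 owns
    $B$. Edges carry $(\omega_1,\omega_2)$.}
  \label{fig:example}
\end{figure}

\begin{example}
  Start the game of Figure~\ref{fig:example} in $A$, and pretend that
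  the token would be stuck forever if it came back to~$A$. Then
  player~2 must move from $B$ to $C$. Player~1 thus compares $ABC$,
  which costs him $-1$, with $AC$, which costs him $0$, and moves
  to~$B$. In the real game, let the players repeat these choices after
  every return to~$A$. Player~2 would prefer the play $ABAC$ to $ABC$,
  but he cannot obtain it: a return to $A$ only adds a cycle of weight
  $0$ and leads to $B$ again. We have a Nash equilibrium from~$A$.
\end{example}

\subsection{Equilibria under a lower bound}

\begin{theorem}[{\cite[Theorem~1]{BDGHM16}}]\label{thm:main}
  Let $G$ be a turn-based MCR game. Suppose that, for each player~$i$,
  there is $b_i\in\mathbb N$ with $\TP_i(\pi)\geq -b_i$ for every
  finite play~$\pi$. Then $G$ has a pure Nash equilibrium from every
  vertex.
\end{theorem}

\begin{proof}
  Repeating a negative cycle would violate the bounds, so every cycle
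  has a non-negative total-payoff for every player. We prove the
  conclusion for all games with this property, by induction on the
  number of edges that are not loops. Fix a vertex~$v$. If $v\in F$ or
  $E(v)=\{v\}$, all plays from $v$ have the same costs and any profile
  is an equilibrium from~$v$. This covers the base case, and we now
  assume that $v\notin F$ and $E(v)\neq\{v\}$.

  \smallskip\noindent\emph{The profile.}
  Let $G'$ be obtained from $G$ by replacing the edges leaving $v$
  with one loop, of weight $0$ for all players. It has no negative
  cycle and fewer non-loop edges. By induction, for each successor $u$
  of $v$ in $G$, there is a Nash equilibrium $\tau^u$ from $u$
  in~$G'$. Let $\pi^u$ be its outcome from $u$ in $G'$, and set
  \[
    c_i(u)=\omega_i(v,u)+\cost_i(\pi^u),
  \]
  where the weight is taken in $G$ and the cost, possibly $+\infty$,
  in~$G'$. Let $j$ be the owner of $v$, and let $u^\star\in E(v)$
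  minimise $c_j$. We define a profile $\sigma$ of $G$ that only looks
  at what has happened since the last visit to~$v$:
  \[
    \sigma(hv)=u^\star,\qquad \sigma(hvg)=\tau^u(g).
  \]
  Here $h$ may be empty, and $g$ is a finite play that avoids $v$ and
  whose first vertex is~$u$. These moves are legal, as $G$ and $G'$
  differ only in the edges leaving~$v$. On finite plays that avoid
  $v$, the profile is arbitrary. We check~\eqref{eq:nash} for a
  player~$i$.

  \smallskip\noindent\emph{Following $\sigma$ costs at most
  $c_i(u^\star)$.}
  This is clear if $c_i(u^\star)=+\infty$. Otherwise $\pi^{u^\star}$
  has a complete prefix $g$, which avoids $v$ because $v$ is a
  non-target sink of~$G'$. Hence $\Play(v,\sigma)$ begins with $vg$,
  and its cost is $c_i(u^\star)$.

  \smallskip\noindent\emph{Deviating costs at least $c_i(u^\star)$.}
  Let $\pi$ be a complete finite play from $v$ conforming to
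  $\sigma_{-i}$. Cut it at its last visit to $v$, as $\pi=hvg$. Since
  $v\notin F$, the part $g$ is non-empty; let $u$ be its first
  vertex. Then $hv$ is a cycle, so $\TP_i(hv)\geq0$. Also, $g$ is a
  complete finite play of $G'$ conforming to $\tau^u_{-i}$, so
  $\TP_i(g)\geq\cost_i(\pi^u)$ by~\eqref{eq:nash} for~$\tau^u$.
  Therefore
  \[
    \TP_i(\pi)=\TP_i(hv)+\omega_i(v,u)+\TP_i(g)
    \;\geq\; c_i(u)\;\geq\; c_i(u^\star).
  \]
  The last inequality holds by the choice of $u^\star$ if $i=j$, and
  because $u=\sigma(hv)=u^\star$ if $i\neq j$. Thus $\sigma$ is a Nash
  equilibrium from~$v$.
\end{proof}

Since strategies see the first vertex of a play, the equilibria
obtained for the various initial vertices merge into one profile that
is an equilibrium from all of them.

\subsection{Scope of the argument}

The proof does not use that the weights are integers, or that the
targets are shared. Let each player $i$ have his own set $F_i$ of
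targets, and define $\cost_i$ with $F_i$ in place of~$F$.

\begin{proposition}
  Consider a finite turn-based game with real weights and individual
  target sets. If no cycle has a negative total-payoff for any player,
  then there is a pure Nash equilibrium from every vertex.
\end{proposition}

\begin{proof}
  Use the same induction, setting aside only the case $E(v)=\{v\}$,
  and define $\sigma$ as before. A player $i$ with $v\in F_i$ pays $0$
  on every play from $v$, so he cannot gain by deviating. For any
  other player $i$, the two verifications above apply word for word
  with $F_i$ in place of~$F$.
\end{proof}

Finally, the simplification concerns existence only. The recursion may
explore exponentially many simple paths, whereas the construction
of~\cite{BPS13} yields, for non-negative weights, strategies whose
memory is linear in the size of the game.

\end{document}
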